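\documentclass[11pt, reqno]{amsart}
\usepackage{amssymb, amsmath}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\lf}{\lfloor}
\newcommand{\rf}{\rfloor}
\newcommand\cD{{\mathcal D}}
\newcommand\cN{{\mathcal N}}
\newcommand\fb{{\mathfrak b}}
\newcommand\eps{\epsilon}
\newcommand\Cov{\operatorname{Cov}}

\begin{document}

\title[A short proof for weighted CUSUM functionals]{A short proof of the limit theorem for $L^p$ functionals of weighted CUSUM processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Weighted $L^p$ functionals of the cumulative sum (CUSUM) process serve as tests for a change in the mean of a time series. Horv\'ath and Rice found their limit distribution under the optimal condition on the weight. We derive this theorem from one pointwise moment bound and dominated convergence. The same method gives their results for critical and heavy weights.
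\end{abstract}

\maketitle

\section{Weighted $L^p$ functionals of the CUSUM process}\label{sec-main}

Consider real observations $X_1,\ldots,X_N$ whose mean changes at most once, at an unknown time $k^*$:
$$
X_i=\begin{cases}\mu_0+\eps_i, & \text{if } i\leq k^*,\\ \mu_A+\eps_i, & \text{if } i>k^*.\end{cases}
$$
Here $\eps_1,\eps_2,\ldots$ is a sequence of centered errors, and we put $S_k=\eps_1+\cdots+\eps_k$, $S_0=0$. One wishes to decide between
$$
H_0:\;k^*>N\qquad\text{and}\qquad H_A:\;1\leq k^*<N,\;\;\mu_0\neq\mu_A.
$$
Cs\"org\H{o} and Horv\'ath (1997) and Horv\'ath and Rice (2024) give accounts of this problem. The usual tests reject $H_0$ for large values of the CUSUM process
$$
Z_N(t)=N^{-1/2}\left(\sum_{i=1}^{k}X_i-\frac{k}{N}\sum_{i=1}^NX_i\right),\qquad k=\lf (N+1)t\rf,\quad 0<t<1.
$$
Horv\'ath and Rice (2020) determined the limits of the weighted $L^p$ functionals of $Z_N$ under $H_0$.\footnote{Their definition of $Z_N$ has the misprint $(N+1)t/N$ for $(N+1)t$. Their proofs use the process defined here, which vanishes outside $[1/(N+1),N/(N+1)]$.} The three theorems below are theirs, and the purpose of this note is to simplify the proofs. The errors are subject to a single condition.

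\begin{assumption}\label{as-1}
There are constants $\sigma>0$ and $\zeta<1/2$ and, for every $N$, independent Wiener processes $W_{N,1}$ and $W_{N,2}$ on $[0,N/2]$, for which
$$
K_N:=\max_{1\leq k\leq N/2}\frac{|S_k-\sigma W_{N,1}(k)|}{k^{\zeta}}
+\max_{N/2<k<N}\frac{|S_N-S_k-\sigma W_{N,2}(N-k)|}{(N-k)^{\zeta}}=O_P(1).
$$
\end{assumption}

Approximations of this kind for time series can be found in Aue et al.\ (2014) and Berkes et al.\ (2014). The weight is a measurable function $w:(0,1)\to(0,\infty)$ with the following properties.

\begin{assumption}\label{as-2}
The function $w$ is bounded away from $0$ on compact subsets of $(0,1)$.
\end{assumption}

\begin{assumption}\label{as-3}
$\displaystyle\int_0^1\frac{(t(1-t))^{p/2}}{w(t)}\,dt<\infty.$
\end{assumption}

Throughout, $B$ is a Brownian bridge, $W$ is a Wiener process and $\cN$ is a standard normal random variable. The main theorem is the following.

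\begin{theorem}\label{th-1}
Let $p\geq 1$. Under $H_0$ and Assumptions \ref{as-1}--\ref{as-3},
\begin{equation}\label{main}
\frac{1}{\sigma^p}\int_0^1\frac{|Z_N(t)|^p}{w(t)}\,dt\;\stackrel{\cD}{\to}\;\int_0^1\frac{|B(t)|^p}{w(t)}\,dt.
\end{equation}
\end{theorem}

Cs\"org\H{o} et al.\ (1993) showed that Assumption \ref{as-3} is the exact condition for the limit to be finite. An analogue for self-normalized sums of independent, identically distributed variables is Theorem 3 of Cs\"org\H{o} et al.\ (2007).

Horv\'ath and Rice (2020) prove Theorem \ref{th-1} by joining $W_{N,1}$ and $W_{N,2}$ into a bridge that approximates $Z_N$ in a weighted supremum norm. For this they need the Brownian modulus of continuity and weighted suprema of $W$ near $0$. They then expand the difference of the $p$th powers, cut the integral at $\delta$ and $1-\delta$, and control four tail terms in an iterated limit.

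Our proof uses none of these steps. It rests on two observations.
\begin{enumerate}
\item Assumption \ref{as-1} at sample size $2N$ provides one Wiener process for all of $S_1,\ldots,S_N$. The resulting bridge need not be close to $Z_N$ in the weighted sense near $t=1$. This does no harm, because both processes are small there.
\item Assumption \ref{as-1} does not say that the errors have $p$th moments, but they do have them after division by $1+K_N+K_{2N}$. This factor is $O_P(1)$ and does not depend on $t$.
\end{enumerate}
It is therefore enough to estimate a moment at one point $t$ and to apply dominated convergence. The only Gaussian estimate needed is the $p$th moment of a single normal variable, and the independence of $W_{N,1}$ and $W_{N,2}$ is not used. Obtaining limits of integral functionals from pointwise convergence and an integrable moment bound is a known principle; see Cremers and Kadelka (1986). Dividing by a tight random factor is a form of the usual localization argument.

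Horv\'ath and Rice (2020) also assert that Assumption \ref{as-3} is necessary. We include a proof, which is a variant of the lemma of Jeulin (1982).

\begin{proposition}\label{pr-1}
Let $p\geq1$. If $H_0$ and Assumptions \ref{as-1} and \ref{as-2} hold but Assumption \ref{as-3} fails, then the left side of \eqref{main} tends to $\infty$ in probability.
\end{proposition}

Assumption \ref{as-3} just fails for $w(t)=(t(1-t))^{1+p/2}$, and then the functional has to be centered and scaled. Let $U(u)=e^{-u}W(e^{2u})$, $u\in\mathbb R$, be the stationary Ornstein--Uhlenbeck process with covariance $e^{-|u|}$, and set\footnote{Writing the covariance in terms of the bivariate normal density gives the triple integral of Horv\'ath and Rice (2020), in whose exponent $|xy|$ should read $xy$.}
$$
a(p)=\int_{-\infty}^\infty\Cov\bigl(|U(0)|^p,|U(u)|^p\bigr)\,du,\qquad b(p)=E|\cN|^p.
$$

\begin{theorem}\label{th-2}
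Let $p\geq1$. Under $H_0$ and Assumption \ref{as-1},
$$
\frac{1}{(4a(p)\log N)^{1/2}}\left\{\frac{1}{\sigma^p}\int_0^1\frac{|Z_N(t)|^p}{(t(1-t))^{1+p/2}}\,dt-2b(p)\log N\right\}\;\stackrel{\cD}{\to}\;\cN.
$$
\end{theorem}

For still heavier weights one trims the range of integration, in the manner of R\'enyi (1953). Let $0<t_1<t_2<1$ depend on $N$, and put $r_N=\min(t_1,1-t_2)$.

\begin{assumption}\label{as-4}
(i) $r_N\to0$ and $Nr_N\to\infty$; (ii) $r_N/t_1\to\gamma_1$ and $r_N/(1-t_2)\to\gamma_2$; (iii) $(t_2-t_1)/r_N\to\infty$.
\end{assumption}

Part (iii) follows from (i) when $t_1\leq1/2\leq t_2$, which Horv\'ath and Rice (2020) assume implicitly in their proof. It excludes choices such as $t_2=2t_1$, for which the limit is different.

\begin{theorem}\label{th-3}
Let $p\geq1$ and $\lambda=\kappa-p/2-1>0$. Under $H_0$ and Assumptions \ref{as-1} and \ref{as-4},
$$
\frac{r_N^{\lambda}}{\sigma^p}\int_{t_1}^{t_2}\frac{|Z_N(t)|^p}{(t(1-t))^\kappa}\,dt\;\stackrel{\cD}{\to}\;\gamma_1^\lambda\fb_1+\gamma_2^\lambda\fb_2,
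$$
where $\fb_1$ and $\fb_2$ are independent copies of $\int_1^\infty|W(x)|^px^{-\kappa}\,dx$.
\end{theorem}

In the original statement the exponent of $r_N$ is misprinted as $\kappa-p/2+1$; the scaling argument given there uses $\lambda$.

We obtain Theorems \ref{th-2} and \ref{th-3} by comparing the two ends of $Z_N$ directly with $W_{N,1}$ and $W_{N,2}$. The last step in each proof is classical. For Theorem \ref{th-2} it is the time change to $U$ (cf.\ Cs\"org\H{o} and Horv\'ath, 1988, 1993). For Theorem \ref{th-3} it is Brownian scaling, as in Horv\'ath et al.\ (2020) and Horv\'ath and Rice (2020).

\section{Proofs}\label{sec-proofs}

We assume $H_0$, Assumption \ref{as-1} and $p\geq 1$ throughout. The mean $\mu_0$ cancels from $Z_N$. By rescaling the errors and enlarging $\zeta$ we may take $\sigma=1$ and $0<\zeta<1/2$. The letter $C$ denotes constants that depend only on $p$, $\zeta$ and $\kappa$. For a random variable $\xi$ let
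$$
\|\xi\|=\bigl(E|\xi/M_N|^p\bigr)^{1/p},\qquad\text{where}\quad M_N=1+K_N+K_{2N}.
$$
For each $N$ this is a norm. Since $M_N\geq1$, a centered normal variable with variance $v$ has norm at most $Cv^{1/2}$. Since $M_N=O_P(1)$, Markov's inequality shows that
\begin{equation}\label{markov}
E\bigl(|R_N|/M_N^p\bigr)\leq c_N\quad\text{implies}\quad R_N=O_P(c_N).
\end{equation}

\begin{lemma}\label{le-1}
Let $W_N=W_{2N,1}$, and let $B_N$ be the Brownian bridge $B_N(t)=N^{-1/2}(W_N(Nt)-tW_N(N))$. Then
$$
\|Z_N(t)-B_N(t)\|\leq C\min\bigl\{(t(1-t))^{1/2},\,N^{\zeta-1/2}\bigr\},\qquad 0<t<1.
$$
\end{lemma}

\begin{proof}
By the definition of $M_N$ we have $\|S_k-W_N(k)\|\leq k^\zeta$ for $0\leq k\leq N$, and $\|S_N-S_k-W_{N,2}(N-k)\|\leq(N-k)^\zeta$ for $N/2<k\leq N$. Hence
\begin{equation}\label{sums}
\|S_k\|\leq Ck^{1/2},\qquad\|S_N-S_k\|\leq C(N-k)^{1/2},\qquad0\leq k\leq N,
\end{equation}
where for $k\leq N/2$ the second bound follows from the first. Now take $k=\lf(N+1)t\rf$. From $k\leq(N+1)t<k+1$ we get
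\begin{equation}\label{grid}
k\leq2Nt,\qquad N-k\leq2N(1-t),\qquad|k-Nt|\leq1.
\end{equation}
Since $N^{1/2}Z_N(t)=(1-k/N)S_k-(k/N)(S_N-S_k)$, it follows that
\begin{equation}\label{size}
\|Z_N(t)\|\leq C(t(1-t))^{1/2}.
\end{equation}
The same holds for $B_N(t)$, whose variance is $t(1-t)$. This proves the first bound. For the second, write $N^{1/2}(Z_N(t)-B_N(t))$ as
$$
\bigl(S_k-W_N(k)\bigr)-t\bigl(S_N-W_N(N)\bigr)+\bigl(W_N(k)-W_N(Nt)\bigr)+(t-k/N)S_N.
$$
The four terms have norms at most $N^\zeta$, $N^\zeta$, $C$ and $CN^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-1}]
By Fubini's theorem and Lemma \ref{le-1},
$$
E\left\{\frac1{M_N^p}\int_0^1\frac{|Z_N(t)-B_N(t)|^p}{w(t)}\,dt\right\}
\leq C\int_0^1\frac{\min\{(t(1-t))^{p/2},\,N^{p(\zeta-1/2)}\}}{w(t)}\,dt.
$$
The right side tends to $0$ by Assumption \ref{as-3} and dominated convergence. So by \eqref{markov} the distance between $Z_N$ and $B_N$ in $L^p(dt/w(t))$ is $o_P(1)$, and hence so is the difference of their norms in that space. The norm of $B_N$ has the same distribution as that of $B$, and it is finite almost surely because its $p$th moment is finite by Assumption \ref{as-3}. Slutsky's lemma now gives \eqref{main}.
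\end{proof}

This completes the proof of the main theorem. We turn to weights that violate Assumption \ref{as-3}.

\begin{proof}[Proof of Proposition \ref{pr-1}]
For $0<\delta<1/2$ let
$$
m_\delta=\int_\delta^{1-\delta}\frac{(t(1-t))^{p/2}}{w(t)}\,dt,\qquad J_\delta=\int_\delta^{1-\delta}\frac{|B(t)|^p}{w(t)}\,dt.
$$
Then $0<m_\delta<\infty$, and $m_\delta\to\infty$ as $\delta\to0$. The ratio $J_\delta/m_\delta$ is an average of variables distributed as $|\cN|^p$. Jensen's inequality therefore gives $E(J_\delta/m_\delta)^{-1/(2p)}\leq E|\cN|^{-1/2}<\infty$. The preceding proof applies to integrals over $[\delta,1-\delta]$, so for every $x>0$
$$
\limsup_{N\to\infty}P\left\{\int_0^1\frac{|Z_N(t)|^p}{w(t)}\,dt\leq x\right\}\leq P\{J_\delta\leq x\}\leq C(x/m_\delta)^{1/(2p)}.
$$
Now let $\delta\to0$.
\end{proof}

Theorems \ref{th-2} and \ref{th-3} share one estimate. For $0<t\leq1/2$ and $j=1,2$ put
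$$
Z_{N,1}(t)=Z_N(t),\qquad Z_{N,2}(t)=-Z_N(1-t),\qquad V_{N,j}(t)=N^{-1/2}W_{N,j}(Nt),
$$
so that $V_{N,1}$ and $V_{N,2}$ are independent Wiener processes. Let
$$
d_N(t)=(Nt)^{\zeta-1/2}+t^{1/2}.
$$

\begin{lemma}\label{le-2}
For $\kappa>0$, $j=1,2$ and $1/(N+1)\leq t\leq1/2$,
$$
E\left\{\frac1{M_N^p}\left|\frac{|Z_{N,j}(t)|^p}{(t(1-t))^\kappa}-\frac{|V_{N,j}(t)|^p}{t^\kappa}\right|\right\}\leq Ct^{p/2-\kappa}d_N(t).
$$
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{ends}
\|Z_{N,j}(t)-V_{N,j}(t)\|\leq Ct^{1/2}d_N(t).
\end{equation}
For $t\geq1/4$ this follows from \eqref{size}, because $t^{1/2}d_N(t)\geq1/4$. Let $t<1/4$. If $j=1$, put $\ell=\lf(N+1)t\rf$ and $S^*=S_\ell$. If $j=2$, put $\ell=N-\lf(N+1)(1-t)\rf$ and $S^*=S_N-S_{N-\ell}$. In both cases $N^{1/2}Z_{N,j}(t)=S^*-(\ell/N)S_N$, and \eqref{grid} gives $\ell\leq2Nt<N/2$ and $|\ell-Nt|\leq1$. By the definition of $M_N$ and \eqref{sums},
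\begin{align*}
N^{1/2}\|Z_{N,j}(t)-V_{N,j}(t)\|
&\leq\|S^*-W_{N,j}(\ell)\|+\|W_{N,j}(\ell)-W_{N,j}(Nt)\|+2t\|S_N\|\\
&\leq C\bigl((Nt)^\zeta+1+tN^{1/2}\bigr).
\end{align*}
Since $Nt\geq1/2$, this proves \eqref{ends}.

Now let $\xi=(1-t)^{-\kappa/p}Z_{N,j}(t)$ and $\eta=V_{N,j}(t)$. As $|(1-t)^{-\kappa/p}-1|\leq Ct$, the bounds \eqref{size} and \eqref{ends} give $\|\xi\|+\|\eta\|\leq Ct^{1/2}$ and $\|\xi-\eta\|\leq Ct^{1/2}d_N(t)$. By the mean value theorem and H\"older's inequality,
$$
E\left\{M_N^{-p}\bigl||\xi|^p-|\eta|^p\bigr|\right\}\leq p\,\|\xi-\eta\|\,(\|\xi\|+\|\eta\|)^{p-1}\leq Ct^{p/2}d_N(t).
$$
Division by $t^\kappa$ finishes the proof.
\end{proof}

Theorem \ref{th-2} also needs the following known fact, which we prove for completeness.

\begin{lemma}\label{le-3}
We have $0<a(p)<\infty$ and, as $T\to\infty$,
$$
(a(p)T)^{-1/2}\left\{\int_0^T|U(u)|^p\,du-b(p)T\right\}\;\stackrel{\cD}{\to}\;\cN.
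$$
\end{lemma}

\begin{proof}
We use the central limit theorem for functions of an independent sequence (Billingsley, 1968, Theorem 21.1). Let $\theta_i$, $i\in\mathbb Z$, be independent and identically distributed, and let $Y_i=f(\theta_i,\theta_{i-1},\ldots)$ be square integrable. Suppose that $\sum_m(E|Y_0-Y^{(m)}|^2)^{1/2}<\infty$ for some functions $Y^{(m)}$ of $\theta_0,\ldots,\theta_{-m}$. Then $v=\sum_{i\in\mathbb Z}\Cov(Y_0,Y_i)$ converges absolutely and, if $v>0$,
$$
(vn)^{-1/2}\sum_{i=0}^{n-1}(Y_i-EY_i)\;\stackrel{\cD}{\to}\;\cN.
$$
The $\theta_i$ may take values in a Polish space, since such values can be coded by real numbers.

Take $\theta_i(x)=e^{-i}(W(e^{2i}x)-W(e^{2i}))$, $1\leq x\leq e^2$, and $Y_i=\int_i^{i+1}|U(u)|^p\,du$. The $Y_i$ have the required form, because
$$
U(i+u)=e^{-u}\left(\theta_i(e^{2u})+\sum_{l=1}^\infty e^{-l}\theta_{i-l}(e^2)\right),\qquad0\leq u\leq1.
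$$
For $i=0$, dropping the terms with $l>m$ changes $U(u)$ by $e^{-u}W(e^{-2m})$. By the mean value theorem and the Cauchy--Schwarz inequality, this changes $Y_0$ by $O(e^{-m})$ in $L^2$, which is summable.

Given $U(u/2)$, the variables $U(0)$ and $U(u)$ are independent and have the same law. Thus $\Cov(|U(0)|^p,|U(u)|^p)$ is the variance of $E\{|U(0)|^p\mid U(u/2)\}$, which is positive. Tonelli's theorem and stationarity give $v=a(p)>0$. This proves the lemma for integer $T$. The general case follows because the integral over $[\lf T\rf,T]$ is $O_P(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-2}]
Both $Z_{N,j}$ vanish on $(0,1/(N+1))$, and $\int_{1/(N+1)}^{1/2}t^{-1}d_N(t)\,dt\leq C$. Integrating Lemma \ref{le-2} with $\kappa=1+p/2$ and using \eqref{markov}, we get
$$
\int_0^1\frac{|Z_N(t)|^p}{(t(1-t))^{1+p/2}}\,dt=\sum_{j=1}^2\int_{1/(N+1)}^{1/2}\frac{|V_{N,j}(t)|^p}{t^{1+p/2}}\,dt+O_P(1).
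$$
Substitute $t=e^{2u}$. By the stationarity of $U$, the two integrals on the right are independent copies of $2\int_0^T|U(u)|^p\,du$ with $T=\frac12\log((N+1)/2)$. By Lemma \ref{le-3} their sum is asymptotically normal with mean $4b(p)T=2b(p)\log N+O(1)$ and variance $8a(p)T=4a(p)\log N+O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-3}]
Write $r=r_N$. The intervals
$$
I_1=(t_1,\min(t_2,1/2))\qquad\text{and}\qquad I_2=(1-t_2,\min(1-t_1,1/2)),
$$
which may be empty, lie in $(r,1/2)$. By Assumption \ref{as-4}(i) we have $r\geq1/(N+1)$ for large $N$, and by dominated convergence
$$
r^\lambda\int_r^{1/2}t^{p/2-\kappa}d_N(t)\,dt\leq\frac{(Nr)^{\zeta-1/2}}{\lambda}+\int_0^1\min(1,r/t)^\lambda\,t^{-1/2}\,dt\to0.
$$
Hence Lemma \ref{le-2} and \eqref{markov} yield
$$
r^\lambda\int_{t_1}^{t_2}\frac{|Z_N(t)|^p}{(t(1-t))^\kappa}\,dt=\sum_{j=1}^2r^\lambda\int_{I_j}\frac{|V_{N,j}(t)|^p}{t^\kappa}\,dt+o_P(1).
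$$
The two summands are independent. By Brownian scaling, the $j$th one is distributed as $\int_{I_j/r}|W(x)|^px^{-\kappa}\,dx$. The integral of $|W(x)|^px^{-\kappa}$ over $(1,\infty)$ has mean $b(p)/\lambda$, so it is finite almost surely. By Assumption \ref{as-4}, the left endpoint of $I_j/r$ tends to $1/\gamma_j\in[1,\infty]$ and the right endpoint tends to $\infty$. The $j$th summand therefore converges in distribution to
$$
\int_{1/\gamma_j}^\infty\frac{|W(x)|^p}{x^\kappa}\,dx\;\stackrel{\cD}{=}\;\gamma_j^\lambda\fb_j,
$$
where both sides are $0$ if $\gamma_j=0$.
\end{proof}

\end{document}
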